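# Chebyshev Chaotic Measurement Matrices with Polylogarithmic Seeds Have the Gaussian Phase Transition for Polynomial-Size Semidefinite Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract:** A chaotic measurement matrix is meant to perform like a Gaussian matrix while being stored as a short seed. We prove this for exact recovery of a fixed signal from noiseless measurements. The matrix is filled with one exactly computed orbit of a Chebyshev map, started at a random rational angle with prime denominator. No down-sampling or independence assumption is needed. Suppose that the signal has length $N$ and that the descent cone of the convex decoder has statistical dimension $\delta$ and a semidefinite description of size $R\ge N$. Then a seed of $O(\log^3R\,\log^2N)$ bits suffices. For fixed $\epsilon>0$ and large $N$, with high probability, recovery succeeds from $\delta+\epsilon N$ measurements and fails from $\delta-\epsilon N$. It also succeeds from $O(\delta+\log N)$ measurements. Thus $O(\log^5N)$ bits suffice for $\ell_1$ minimization in any orthonormal basis, for total variation and for the nuclear norm. The results also hold for sign matrices with $O(\log^3R\,\log N)$-wise independent entries.

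**Keywords:** compressed sensing; Chebyshev chaotic sequence; phase transition; derandomization; semidefinite programming

## 1. Introduction

In compressed sensing, a signal $x^\star\in\mathbb R^N$ is observed through an $M\times N$ matrix $\Phi$ and reconstructed by a convex program

$$\text{minimize } f(x)\quad\text{subject to}\quad \Phi x=\Phi x^\star. \tag{1}$$

The descent cone $\mathcal C$ is the cone generated by $\{x-x^\star:f(x)\le f(x^\star)\}$. The signal is the unique solution of (1) exactly when $\ker\Phi\cap\mathcal C=\{0\}$.

**Definition 1.** The *statistical dimension* $\delta(\mathcal C)$ of a convex cone is the mean squared length of the projection of a standard Gaussian vector onto $\overline{\mathcal C}$. The cone has *size at most $R$* if $\mathcal C=\pi(\mathcal L\cap\mathbb S_+^R)$, where $\mathbb S_+^R$ is the cone of $R\times R$ positive semidefinite matrices, $\mathcal L$ is a linear subspace and $\pi$ is a linear map.

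For Gaussian $\Phi$, recovery passes from failure to success at $M\approx\delta(\mathcal C)$ [1–3]. For the $\ell_1$ norm this is the Donoho–Tanner transition [4]. A Gaussian matrix works equally well in every sparsifying basis, but all of its entries must be stored.

Yu et al. [5] therefore proposed filling $\Phi$ with a down-sampled Logistic orbit. Yi, Cui, Miao and Wu [6] used a Chebyshev map to shorten the sample distance from 15 to 5. They proved the restricted isometry property under the assumption that the samples are independent. Each sample, however, is a function of the previous one. Moreover, the saving in storage requires an initial value with few bits. The underlying question is whether one orbit with a short seed can match a Gaussian matrix in every basis.

Earlier results give either the sharp threshold or little randomness. The Gaussian threshold is known for independent entries [7,8] and for suitable independent rows [9]. Monajemi et al. [10] observed it for deterministic matrices and random signals. Dudeja, Sen and Lu [11] proved universality of strongly convex regression for matrices with independent column signs. Chen et al. [12] recently proved the $\ell_1$ threshold for many deterministic matrices when the signal has a random support and independent signs. These theorems use at least a constant times $N$ random bits, in the matrix or in the signal.

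For $K$-sparse signals, Bandeira et al. [13] obtained restricted isometries from $O(K\log K\log N)$ bits. Clum and Mixon [14] recovered a fixed signal from $K\operatorname{polylog}N$ measurements with $K^\gamma\operatorname{polylog}N$ bits, for any fixed $\gamma>0$, and asked how much further $\ell_1$ recovery can be derandomized. Expander matrices [15] can be fully explicit, but their guarantees concern the standard basis and do not give the Gaussian threshold.

This paper makes two contributions, both for fixed signals and noiseless data:

- For every cone of polynomial size, a Chebyshev orbit with an $O(\log^5N)$-bit seed has the Gaussian threshold, up to $\epsilon N$ measurements. This holds for every order of the map and every sample distance, including distance one.
- The conclusion uses only a bound on low-order moments of the generator. It therefore also holds for all sign matrices with sufficient bounded independence or sufficiently small bias.

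The proof brings in a principle from lower bounds on the size of semidefinite programs: after noise is applied, positive semidefinite functions behave like low-degree squares. It is due to Kothari and Lin [16], following Lee, Raghavendra and Steurer [17]. Pelleriti and Pokutta [18] combined it with bounded independence. Our new step is to use this principle to transfer a Gordon-type inequality from independent digits to pseudorandom ones.

Section 2 describes the orbit and its statistical properties. Section 3 gives the construction and the main theorem. Section 4 discusses consequences and limits, and Section 5 concludes.

## 2. Chebyshev Chaotic Sequence and Seed Length

### 2.1. Chebyshev Chaotic Sequence

The Chebyshev map of integer order $q\ge2$ is $x_{l+1}=\cos(q\arccos x_l)$. For $q=2$ it is an affine change of variable of the Logistic map with parameter 4. Fix a sample distance $d\ge1$ and put $Q=q^d$. If $x_0=\cos2\pi\theta$, then $x_{ld}=\cos(2\pi Q^l\theta)$. Each sampling step thus shifts the base-$Q$ digits $\xi_1,\xi_2,\dots$ of $\theta$.

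Throughout, $N$ is large and $M\le N$. Constants $c,C>0$ may depend on $Q$ and on the fixed accuracy $\epsilon$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathcal C^\circ$ for the polar cone.

### 2.2. The Digit Model

Let $L=\lceil16\log_2N\rceil$, $n=MN+L$ and $\Omega=\mathbb Z_Q^n$. For $\xi\in\Omega$, let $A(\xi)$ be the $M\times N$ matrix filled column by column with

$$X_l=\sqrt2\cos\Big(2\pi\sum_{i=1}^L\xi_{l+i-1}Q^{-i}\Big),\qquad 1\le l\le MN.$$

We use only two properties of these entries.

- **(P1)** $X_l=\sum_{s=1}^LX_{l,s}$, where $X_{l,s}$ depends only on $\xi_l,\dots,\xi_{l+s-1}$, has mean zero in $\xi_l$, and is bounded by $18\cdot2^{-s}$.
- **(P2)** $|X_l|\le\sqrt2$, and the mean of $X_l^2$ over $(\xi_l,\xi_{l+1})$ is 1.

For (P1), take differences of successive truncations, with the zeroth truncation defined as 0. For (P2), use $2\cos^2\phi=1+\cos2\phi$ and $Q^2>2$. The signs $X_l=(-1)^{\xi_l}$, with $Q=2$, also have both properties.

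Expectations, inner products and the norms $\|\cdot\|_p$ of functions on $\Omega$ refer to the uniform measure. The *degree* of a character of $\Omega$ is the number of digits on which it depends. There are at most $(Qn)^k$ characters of degree at most $k$, and $\Pi_k$ denotes the projection onto their span.

The operator $T_t$ multiplies characters of degree $j$ by $e^{-tj}$. For $t\ge0$ it averages over resampling each digit with probability $1-e^{-t}$. Operators act entrywise on vectors and matrices. Hypercontractivity [19, Chapter 10], applied to each coordinate, gives

$$\|P\|_4\le C^k\|P\|_2\qquad\text{for vector-valued }P\text{ of degree at most }k. \tag{2}$$

### 2.3. Statistical Property and Seed Length

Call a probability density $\mu$ on $\Omega$ *$k$-flat* if $E[\mu P^2]\le2E[P^2]$ for every real $P$ of degree at most $k$. For $t\ge0$, the density $T_t\mu$ is then $k$-flat too, being an average of translates of $\mu$. Duality and Cauchy–Schwarz give, for every vector-valued $w$,

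$$\|\Pi_k(\mu w)\|_2\le\sqrt2\,\|w\|_\infty. \tag{3}$$

**Theorem 1.** *Let $k\ge1$ and $b\ge Ck\log N$. Choose a prime $p\in(2^{b-1},2^b]$ uniformly, and then $a\in\{0,\dots,p-1\}$ uniformly. The first $n$ base-$Q$ digits of $a/p$ have a $k$-flat law.*

**Proof.** See Appendix A.

This is an integer analogue of the shift-register generator of Alon et al. [20].

## 3. Construction of the Measurement Matrix and Recovery Analysis

### 3.1. Construction of the Measurement Matrix

Algorithm 1 is the construction of [6] with a specified initial value and exact arithmetic. Its seed $(p,a)$ occupies $2b$ bits.

**Algorithm 1.** Chebyshev matrix with a short seed.

*Input:* $M$, $N$, order $q$, sample distance $d$, word length $b$. *Output:* $\Phi$.

1. Draw $(p,a)$ as in Theorem 1.
2. Set $r_1=a$ and $r_{l+1}=q^dr_l \bmod p$.
3. Return $\Phi_{ij}=\sqrt{2/M}\,\cos\big(2\pi r_{(j-1)M+i}/p\big)$.

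If $\xi$ is the digit string of $a/p$, then

$$\|\sqrt M\,\Phi-A(\xi)\|\le9N2^{-L}\le N^{-14}. \tag{4}$$

### 3.2. Recovery Analysis

**Theorem 2.** *Fix $q\ge2$, $d\ge1$ and $\epsilon\in(0,1)$. There is a constant $C_0$ such that the following holds for $N\ge C_0$ and $1\le M\le N\le R$. Let $\mathcal C\subset\mathbb R^N$ be a fixed convex cone of size at most $R$, and put $\delta=\delta(\mathcal C)$. Let $\Phi$ be either*

- *the output of Algorithm 1 with $b\ge C_0\log^3R\,\log^2N$; or*
- *a random $M\times N$ sign matrix such that, for some $k\ge C_0\log^3R\,\log N$, every nonempty product of at most $2k$ distinct entries has mean of modulus at most $N^{-3k}$.*

*Then, with probability at least $1-N^{-10}$:*

- **(a)** *if $M\ge\delta+\epsilon N$, then $\ker\Phi\cap\mathcal C=\{0\}$;*
- **(b)** *if $M\le\delta-\epsilon N$, then $\ker\Phi\cap\mathcal C\ne\{0\}$;*
- **(c)** *if $M\ge C_0(\delta+\log N)$, then $\ker\Phi\cap\mathcal C=\{0\}$.*

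The idea is to choose, for each bad seed, a vector that witnesses the failure. We smooth this family of vectors and truncate it to low degree. The result is a polynomial on all of $\Omega$ that is still an approximate witness. Independent digits admit no such witness, so the polynomial is tiny, and bad seeds must be rare.

Four lemmas carry this out. The first treats independent digits.

**Lemma 1.** *Assume (P1) and (P2), and let $\xi$ be uniform. There is $\kappa=\kappa(\epsilon)>0$ such that, for every convex cone $\mathcal C$,*

$$|Av|\ge\kappa\sqrt M\,|v|\quad\text{for all }v\in\overline{\mathcal C}\qquad\text{in cases (a) and (c)},$$

$$\operatorname{dist}(A^Tu,\mathcal C^\circ)\ge\kappa\sqrt N\,|u|\quad\text{for all }u\in\mathbb R^M\qquad\text{in case (b)}.$$

*The exceptional probability is at most $e^{-N^{0.9}}$ in cases (a) and (b), and at most $4e^{-cM}$ in case (c).*

**Proof.** See Appendix B.

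The second lemma says that smoothing and truncation nearly preserve a cone of small size. It is a form of the principle of [16,18], where stronger quantitative bounds are obtained for binary digits. We give a short proof of the version we need.

**Lemma 2.** *Let $\mathcal K$ be the closure or the polar of a cone of size at most $R$. Let $0<t\le1$, let $J\ge1$ be an integer, and let $\mu$ be $k$-flat with $k\ge4J^3t^{-2}\log(Qn)$. Then every $u:\Omega\to\mathcal K$ satisfies*

$$\big\|\operatorname{dist}(\Pi_kT_t(\mu u),\mathcal K)\big\|_1\le7R^2e^{-J}\|u\|_\infty.$$

**Proof.** See Appendix C.

For a matrix-valued function $B$ and a vector-valued function $W$, write $B_tW=T_t(B\,T_{-t}W)$. The third lemma is the transfer step.

**Lemma 3.** *Fix $0<t\le1$ and put $D=L+\lceil16t^{-1}\log N\rceil$. Let $\mathcal K$ be as in Lemma 2, with $R\ge N$. Let $B$ have degree at most $L$ and at most $N$ columns, with $\|B(\xi)\|\le2N$ everywhere. Suppose that*

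$$\|\operatorname{dist}(B_tW,\mathcal K)\|_2\ge N^{-2}\|W\|_2\quad\text{for all }W\text{ of degree at most }D. \tag{5}$$

*If $\xi$ has a $k$-flat law with $k\ge C(t,Q)\log^3R\,\log N$, then with probability at least $1-N^{-10}$ every unit vector $w$ satisfies $\operatorname{dist}(B(\xi)w,\mathcal K)>N^{-14}$.*

**Proof.** See Appendix D.

The fourth lemma compares $B_t$ with multiplication by a matrix.

**Lemma 4.** *Assume (P1), let $0<t\le1/4$, and put $\hat A=T_{-t}A$. The $l$th entry of $\hat A-A$ is bounded by $Ct$, depends only on $\xi_l,\xi_{l+1},\dots$, and has mean zero in $\xi_l$. If $B$ is $A$ or $A^T$, has $m$ rows, and $\hat B=T_{-t}B$, then*

$$\|B_tW-\hat BW\|_2\le Ct\sqrt{m+D}\,\|W\|_2\quad\text{for all }W\text{ of degree at most }D.$$

**Proof.** See Appendix E.

We also need a standard estimate. Suppose that the $l$th entry of a matrix $H$ is bounded by $\sigma$, depends only on $\xi_l,\xi_{l+1},\dots$, and has mean zero in $\xi_l$. For uniform $\xi$, Azuma's inequality shows that $u^THv$ has subgaussian increments. Let $U,V$ be subsets of the unit balls containing 0. Talagrand's comparison theorem [21, Sections 8.5–8.7] gives, with probability at least $1-2e^{-r^2}$,

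$$\sup_{u\in U,\,v\in V}u^THv\le C\sigma\big(\omega(U)+\omega(V)+r\big). \tag{6}$$

Here $\omega(U)=E\sup_{u\in U}\langle g,u\rangle$ is the Gaussian width. The part of $\overline{\mathcal C}$ in the unit ball has width at most $\sqrt\delta$.

**Proof of Theorem 2.** We take $\kappa$ from Lemma 1, then choose $t$ small in terms of $\kappa$, and finally choose $C_0$ large.

For the Chebyshev matrix, Theorem 1 provides the flatness required in Lemma 3. For a sign matrix, write $\Phi=A(\xi)$ with $Q=2$, appending $L$ independent uniform bits. There are at most $(n+1)^k\le N^{3k}$ characters of degree at most $k$. Their Gram matrix therefore has norm at most 2, so the law is $k$-flat. It remains to verify (5), which concerns only uniform digits.

*Cases (a) and (c).* Here $\delta\le M$ and $D\le M$. Apply Lemma 1, and apply (6) to $\hat A-A$ with $r=\sqrt M$. This gives a set $\mathcal G\subset\Omega$ on which $|\hat Av|\ge\frac\kappa2\sqrt M|v|$ for all $v\in\overline{\mathcal C}$. Its complement has measure at most $N^{-C_1}$, where $C_1$ can be made as large as we wish by increasing $C_0$.

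Since $D=O(\log N)$, Hölder's inequality and (2) give $\|1_{\mathcal G}W\|_2\ge\frac12\|W\|_2$ for $W$ of degree at most $D$. Also $\|\hat A\|\le CN$, so on $\mathcal G$ every $w\in\mathbb R^N$ satisfies

$$|\hat Aw|+CN\operatorname{dist}(w,\overline{\mathcal C})\ge\tfrac\kappa2\sqrt M\,|w|.$$

Taking $L^2$ norms and using Lemma 4, we obtain

$$\|A_tW\|_2+CN\|\operatorname{dist}(W,\overline{\mathcal C})\|_2\ge\tfrac\kappa8\sqrt M\,\|W\|_2.$$

This implies (5) for $Bw=(w,Aw)$ and $\mathcal K=\overline{\mathcal C}\times\{0\}$. By Lemma 3, with the stated probability, $|Aw|>N^{-14}$ for every unit $w\in\mathcal C$. By (4), $\Phi w\ne0$.

*Case (b).* Lemma 1 and (6), with $r=\sqrt N$, give $\operatorname{dist}(\hat A^Tu,\mathcal C^\circ)\ge\frac\kappa2\sqrt N|u|$ outside a set of measure $N^{-C_1}$. As above, (2) and Lemma 4 yield (5), now for $B=A^T$ and $\mathcal K=\mathcal C^\circ$.

By Lemma 3 and (4), with the stated probability, $\Phi^Tu\notin\mathcal C^\circ$ for every $u\ne0$. The convex cone $\Phi\mathcal C$ then has trivial polar, so it equals $\mathbb R^M$. Take $v_0$ in the relative interior of $\mathcal C$ and $v_1\in\mathcal C$ with $\Phi v_1=-\Phi v_0$. The vector $v_0+v_1$ lies in $\ker\Phi$ and in the relative interior of $\mathcal C$. If it is zero, then $\mathcal C$ is a subspace of dimension $\delta>M$, which also meets $\ker\Phi$ nontrivially. ∎

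## 4. Results and Discussion

Suppose that $\{x:f(x)\le f(x^\star)\}=\pi(\mathcal A\cap\mathbb S_+^{R})$ for an affine space $\mathcal A$. Then the descent cone has size at most $R+1$. To see this, let $\mathcal L$ be spanned by the matrices $\operatorname{diag}(Z,1)$ with $Z\in\mathcal A$, and map $\operatorname{diag}(Z,s)$ to $\pi(Z)-sx^\star$. The $\ell_1$, group-sparsity, total variation and nuclear norms all have such descriptions of size polynomial in $N$. One distribution of $O(\log^5N)$-bit seeds serves all of them.

**Corollary 1.** *Fix an orthogonal matrix $\Psi$ and a signal such that $\Psi^Tx^\star$ has exactly $K\ge1$ nonzero entries. Let $f(x)$ be the $\ell_1$ norm of $\Psi^Tx$, and use Algorithm 1 with $b\ge C\log^5N$. If $CK\log(eN/K)\le M\le N$, recovery is exact with probability at least $1-N^{-10}$.*

*Suppose instead that $K/N\to\rho\in(0,1)$ and $M/N\to\alpha$, and put*

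$$\psi(\rho)=\min_{\tau\ge0}\big\{\rho(1+\tau^2)+(1-\rho)E(|g|-\tau)_+^2\big\},\qquad g\sim N(0,1).$$

*Then the probability of exact recovery tends to 1 if $\alpha>\psi(\rho)$ and to 0 if $\alpha<\psi(\rho)$. Here $C$ may depend on $|\alpha-\psi(\rho)|$.*

**Proof.** The descent cone has size at most $2N+1$. Its statistical dimension is at most $CK\log(eN/K)$ by [2], and equals $(\psi(\rho)+o(1))N$ by [3]. Apply Theorem 2. ∎

The seed must grow with the size of the cone, whatever generator is used.

**Proposition 1.** *Let $2\epsilon N\le M\le(1-\epsilon)N$, and let a random $M\times N$ matrix take at most $R\le e^{cN}$ values. Then some cone of size at most $R$, with $\delta\le\epsilon N$, always meets its kernel nontrivially.*

**Proof.** By concentration on the sphere and a union bound, some unit vector $e$ has a projection of length at least $\sqrt{\epsilon/2}$ on every possible kernel. Let $\mathcal C$ be generated by the normalized projections $v_i$. It has size at most $R$. If $c_i\ge0$ and $|\sum c_iv_i|\le1$, pairing with $e$ gives $\sum c_i\le\sqrt{2/\epsilon}$. Hence

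$$\delta\le\frac2\epsilon\,E\max_i\langle g,v_i\rangle^2\le C\log(2R)\le\epsilon N.\qquad∎$$

In this range, with $R\ge N$, the shortest seed that gives conclusion (a) for all cones of size $R$ thus has between $\log_2R$ and $C\log^3R\,\log^2N$ bits.

The results have the following limits.

- The signal and decoder are fixed before the seed is drawn. No restricted isometry property is claimed.
- The threshold is located to within $\epsilon N$. When $\delta=o(N)$, part (c) loses a constant factor and an additive $O(\log N)$.
- The residues $r_l$ must be computed exactly. Floating-point iteration of the map is not covered, although the slack in (4) allows each cosine to be rounded to $O(\log N)$ bits.
- The results are asymptotic. The advantage over Gaussian matrices reported in [6] concerns a greedy decoder at $N=120$. Part (b) shows that no advantage of order $N$ exists for the convex decoders considered here.

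## 5. Conclusions

For a fixed signal and noiseless data, one exactly computed Chebyshev orbit with a polylogarithmic seed has the Gaussian threshold, up to $\epsilon N$, for every decoder with a semidefinite description of polynomial size. Down-sampling is unnecessary. The cost in randomness is governed by the logarithm of the size of the decoder, and the same is true of other generators with sufficiently small bias.

## Appendix A

**Proof of Theorem 1.** We may assume $k\le n$. A nonconstant character of degree $s\le2k$ has the form $\prod_{l\in S}\chi_l(Q^{l-1}\theta)$ with $|S|=s$. Each $\chi_l$ is a 1-periodic step function of modulus one, with jumps in $\mathbb Z/Q$. For $\theta$ uniform on $[0,1)$, the character has mean zero.

Replace each $\chi_l$ by its Fejér mean of order $4^b$. This mean is bounded by 1, and its Fourier coefficients have absolute sum at most $Cb$. It differs from $\chi_l$ by at most $C2^{-b}$ at points whose distance from $\mathbb Z/Q$ is at least $2^{-b}$. Both for uniform $\theta$ and for $\theta=a/p$, the point $Q^{l-1}\theta$ is closer than this with probability at most $C2^{-b}$. The replacement thus changes either expectation by at most $Cs2^{-b}$.

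Expand the resulting product in frequencies $h$. The frequency zero contributes equally to the two expectations. A nonzero frequency contributes nothing for uniform $\theta$, while $Ee^{2\pi iha/p}=P(p\mid h)$. Since $|h|\le s4^bQ^n$, the integer $h$ has at most $C(n+b)$ prime factors. There are at least $c2^b/b$ choices of $p$. For $\theta=a/p$, the mean of the character therefore has modulus at most

$$Cs2^{-b}+(Cb)^{2k+1}(n+b)2^{-b}\le2^{-b/2}\le(Qn)^{-k}.$$

Here we used $b\ge Ck\log N$ and $k\le n\le N^3$. The Gram matrix of the characters of degree at most $k$ consequently has norm at most 2. ∎

## Appendix B

**Proof of Lemma 1.** We may assume that $\mathcal C$ is closed and nonzero. All $o(\cdot)$ terms are uniform in $M$ and $\mathcal C$.

**Step 1: rows.** Let $A'$ consist of the rows $i\le M-L$ of one parity, and let $M'$ be their number. Arrange the digits in the same array as the entries. Given the digits in rows $i+2,\dots,M$, row $i$ of $A$ has independent, bounded, centered entries of variance one, and the later rows of $A'$ are determined. Bernstein's inequality for martingales gives, for unit $v,v'$,

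$$P\big(|\langle A'v,A'v'\rangle-M'\langle v,v'\rangle|>r\big)\le2e^{-c\min(r^2/M,\,r)}. \tag{7}$$

**Step 2: case (c).** We follow [22]. Choose the parity so that $M'\ge M/3$. For unit $v,v'$,

$$P\big(\big||A'v|-|A'v'|\big|>r|v-v'|\big)\le4e^{-cr^2}.$$

For $r\ge2\sqrt M$, this follows by applying (7) to the direction of $v-v'$. For smaller $r$, apply (7) to the orthogonal pair $v-v'$, $v+v'$, and use that $|A'v|\ge\sqrt M/2$ except with probability $2e^{-cM}$.

By Talagrand's theorem, $|A'v|$ oscillates by at most $C(\sqrt\delta+r)$ over unit $v\in\mathcal C$, with probability at least $1-2e^{-r^2}$. Taking $r=c\sqrt M$ gives $|Av|\ge\sqrt M/4$ for all such $v$.

**Step 3: Gaussian comparison.** For cases (a) and (b) we adapt the strategy of [8] to dependent entries. Let $U\subset\mathbb R^M$ and $V\subset\mathbb R^N$ lie in the balls of radius 2, and fix vectors $y,y'$ of length at most $C\sqrt N$. Let $F(A)$ be either $\inf_U\sup_V$ or $\inf_V\sup_U$ of

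$$\Lambda=u^TAv+\langle u,y\rangle+\langle y',v\rangle.$$

Put $\bar u_i=\sup_U|u_i|$ and $\bar v_j=\sup_V|v_j|$. Each digit affects at most $L$ entries, and each entry depends on at most $L$ digits. The bounded differences inequality therefore gives

$$P(F\le EF-r)\le\exp\Big(-\frac{r^2}{4L^2|\bar u|^2|\bar v|^2}\Big). \tag{8}$$

Define $F^*$ by replacing $u^TAv$ with $|u|\langle g,v\rangle+|v|\langle h,u\rangle$, where $g,h$ are independent standard Gaussian vectors. We claim that, if all coordinates in $U$ and $V$ have modulus at most $N^{-0.45}$, then

$$EF\ge EF^*-o(\sqrt N). \tag{9}$$

Pass to $N^{-2}$-nets, which have size $e^{O(N\log N)}$. With $\beta=N^{0.55}$, replace $F$ by

$$\tilde F=-\beta^{-1}\log\sum_{\rm outer}\Big(\sum_{\rm inner}e^{\beta\Lambda}\Big)^{-1},$$

where the outer sum runs over the minimized variable. This costs $O(N^{0.45}\log N)$ in expectation. Every third partial derivative of $\tilde F$ in the matrix entries is $O(\beta^2N^{-2.7})=O(N^{-1.6})$.

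Now replace $X_1,X_2,\dots$, in this order, by independent standard Gaussians, as in Lindeberg's method [23]. At step $l$, expand in the $l$th argument about zero. The linear term has mean zero by (P1). In the quadratic term, setting argument $l+1$ to zero costs $O(N^{-1.6})$, and the two means then agree by (P2). The total cost is $O(N^{0.4})$. Finally, Gordon's min–max inequality [1] gives $EF(G)\ge EF^*-4$ for a standard Gaussian matrix $G$. This proves (9).

Since $|F^*|\le C(|g|+|h|+\sqrt N)$, an event of probability $o(1)$ contributes only $o(\sqrt N)$ to $EF^*$.

**Step 4: splitting a vector.** Let $\ell=\log^{10}N$, and let $\Theta$ consist of the numbers $N^{-0.46}\ell^{-i}$, $i\ge0$, that are at least $N^{-0.48}$. Then $|\Theta|\to\infty$.

Given $|w|\le1$, choose $\vartheta\in\Theta$ such that the coordinates with modulus in $(\vartheta/\ell,\vartheta]$ have squared sum at most $1/|\Theta|$. Let $I=\{i:|w_i|>\vartheta\}$, and let $I^+$ be the set of indices within cyclic distance $L$ of $I$. The *spike* $z$ is $w|_I$ rounded toward zero to multiples of $1/N$. The *spread part* $w'$ keeps the coordinates outside $I^+$ of modulus at most $\vartheta/\ell$. Since $|I|\le\vartheta^{-2}$,

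$$|w-z-w'|=o(1).$$

Call $(\vartheta,z)$ the *type* of $w$. For each $\vartheta$ there are at most $\exp(C\vartheta^{-2}\log N)$ types.

By (6), (7) and a union bound, the following hold outside probability $e^{-N^{0.95}}$:

- $\|A\|\le C\sqrt N$.
- Every submatrix with at most $N/\log N$ rows and at most $N/\log N$ columns has norm $o(\sqrt N)$.
- $|Az|^2=M|z|^2+o(N)$ for every spike $z\in\mathbb R^N$. Here the second property controls the last $L$ rows.

Below, one of $U,V$ consists of spread parts of a fixed type, and the envelope $\bar u$ or $\bar v$ of the other has length at most $2\log N$. With $r=\sqrt N/\log N$, the bound (8) is then at most $\exp(-\vartheta^{-2}\log^{10}N)$. Its sum over all types is at most $e^{-N^{0.92}}$.

The vectors $y,y'$ will depend on the rows and columns that carry spikes. Because of the sets $I^+$, they share no digit with the entries occurring in $u^TAv$. We may therefore condition on $y,y'$ and apply Step 3 to those values allowed by the listed properties.

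**Step 5: case (a).** Fix a type $(\vartheta,z)$, and let $V$ consist of the spread parts of the unit vectors $w\in\mathcal C$ of this type. Put

$$U=\{u:|u|\le1,\ \max_i|u_i|\le N^{-1/2}\log N\},\qquad y=Az,\qquad y'=0.$$

With $F=\inf_V\sup_U\Lambda$, we have $|Aw|\ge F-o(\sqrt N)$.

With probability $1-o(1)$, uniformly over $v\in V$, the vector $y+|v|h$ has length $\sqrt M+o(\sqrt N)$, and its largest $\lfloor N/\log N\rfloor$ coordinates have length $o(\sqrt N)$. Deleting these coordinates and normalizing gives a unit vector of $U$. Also $v=w-z+o(1)$ with $w\in\mathcal C$, so Gaussian concentration gives $\inf_V\langle g,v\rangle\ge-\sqrt\delta-o(\sqrt N)$. Hence

$$EF^*\ge\sqrt M-\sqrt\delta-o(\sqrt N)\ge\big(\epsilon/2-o(1)\big)\sqrt N.$$

Now (8), (9) and the union bound over types prove case (a).

**Step 6: case (b), substantial spread part.** Let $v(g)$ be the projection of $g/\sqrt\delta$ onto $\{v\in\mathcal C:|v|\le1\}$, and put $v_0=Ev(g)$. Define

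$$V_0=\{v\in\mathcal C:|v|\le1,\ \max_j|v_j-v_{0,j}|\le N^{-1/2}\log N\}.$$

The map $v(g)$ is $(\epsilon N)^{-1/2}$-Lipschitz. So, with probability $1-o(1)$, we have $v(g)\in V_0$ and $\langle g,v(g)\rangle=\sqrt\delta+o(\sqrt N)$. Since $\operatorname{dist}(A^Tw,\mathcal C^\circ)\ge\sup_{v\in V_0}w^TAv$, it suffices to bound this supremum from below for unit $w$.

Split $v_0$ into a spike $z_0$, supported on $I_0$, and a spread part $v_0'$. For $v\in V_0$, put $\tilde v=v_0'+(v-v_0)|_{(I_0^+)^c}$. Then $|v-z_0-\tilde v|=o(1)$ and $|z_0|^2+|\tilde v|^2\le1+o(1)$. Let $V=\{\tilde v:v\in V_0\}$. Azuma's inequality shows that, outside probability $e^{-N^{0.95}}$, we have $|z^TAv_0'|\le N^{0.49}$ for all spikes $z\in\mathbb R^M$. We add this to the list in Step 4.

Fix a small constant $\eta>0$ and a type $(\vartheta,z)$. Let $U$ consist of the spread parts of length at least $\eta$ of unit vectors $w$ of this type. Take $y=Az_0$, $y'=A^Tz$ and $F=\inf_U\sup_V\Lambda$. Since $z^TAz_0=o(\sqrt N)$, these vectors satisfy $\sup_{V_0}w^TAv\ge F-o(\sqrt N)$.

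In $F^*$, choose the point $\tilde v$ that comes from $v(g)$. With probability $1-o(1)$,

$$\langle g,\tilde v\rangle\ge\sqrt\delta-o(\sqrt N),\qquad \big||\tilde v|h+y\big|\le\sqrt M+o(\sqrt N),\qquad \langle y',\tilde v\rangle=o(\sqrt N).$$

The last estimate holds because $\langle y',\tilde v\rangle$ is $O(1)$-Lipschitz in $g$ and has mean $z^TAv_0'$. Hence $EF^*\ge(\eta\epsilon/2-o(1))\sqrt N$. Again (8), (9) and the union bound give the required estimate.

**Step 7: case (b), small spread part.** For a spike with $|z|\ge1/2$, consider the sublinear function $\varphi(H)=\sup_{v\in V_0}z^THv$. For Gaussian $G$, we have $E\varphi(G)\ge\frac13\sqrt{\epsilon N}$. Let $S$ have independent uniform signs. Truncation at a level $\lambda$ and the contraction principle give

$$E\varphi(G)\le\lambda E\varphi(S)+\big(N\,E[g_1^21_{|g_1|>\lambda}]\big)^{1/2}.$$

Taking $\lambda$ to be a large constant gives $E\varphi(S)\ge c\sqrt N$.

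For the indices $l$ of one parity, draw signs $\sigma_l$, independently given $\xi$, with conditional means $X_l/\sqrt2$. A product of entries has mean zero whenever its smallest index occurs only once. The $\sigma_l$ are therefore independent and uniform. Together with (P2), the same fact shows that $E[X_m\prod_{l\in\Gamma}\sigma_l]$ equals $2^{-1/2}$ when $\Gamma=\{m\}$, and zero for every other set $\Gamma$ of that parity.

Thus $E[A\mid\sigma]$ has entries $\sigma_l/\sqrt2$ on that parity and zeros elsewhere. Jensen's inequality and subadditivity over the two parities give $E\varphi(S)\le2\sqrt2\,E\varphi(A)$.

By (8), with the sets $\{z\}$ and $V_0$, we get $\varphi(A)\ge c\sqrt N$ outside probability $\exp(-N/\log^7N)$. This permits a union bound over all spikes. If a unit vector $w$ has a spread part shorter than $\eta$, it follows that $\sup_{V_0}w^TAv\ge(c-C\eta-o(1))\sqrt N$. Choosing $\eta$ small completes the proof. ∎

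## Appendix C

**Proof of Lemma 2.** We first prove a matrix inequality. Let $F,\beta:\Omega\to\mathbb S_+^R$ satisfy $F\preceq I$ and $\operatorname{tr}\beta\le1$. Then

$$\langle F,\Pi_kT_t(\mu\beta)\rangle\ge-7Re^{-J}. \tag{10}$$

Put $\tau=t/J$, $\nu_j=T_{j\tau}(\mu\beta)$ and $V_j=\Pi_k\nu_j$. Let $\phi_j$ be the supremum of $-\langle F,V_j\rangle$ over all functions with $0\preceq F\preceq I$. By (3), $\|V_j\|_2\le\sqrt2$, and so $\phi_0\le\sqrt{2R}$.

Given such an $F$, let $G=T_\tau F$. Both $G$ and $4G(I-G)$ lie between $0$ and $I$. Since $G=G^2+G(I-G)$,

$$\langle F,V_{j+1}\rangle=\langle G,V_j\rangle\ge\langle G^2,V_j\rangle-\phi_j/4. \tag{11}$$

To bound the square term, set $k_1=\lceil J/\tau\rceil$, $P_1=\Pi_{k_1}G$ and $P_2=\Pi_{k-k_1}G$. For a fixed unit vector $v$ we have $\|P_1v\|_2\le1$. Counting characters then gives $\|P_1(\xi)\|\le(Qn)^{k_1/2}$ everywhere. The assumption on $k$ gives $k\ge2k_1$ and

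$$\|G-P_1\|_2\le\sqrt R\,e^{-J},\qquad\|G-P_2\|_2\le\sqrt R\,e^{-J}(Qn)^{-k_1/2}.$$

Writing $G^2-P_1P_2=(G-P_1)G+P_1(G-P_2)$, we get $\|G^2-P_1P_2\|_2\le2\sqrt R\,e^{-J}$.

The product $P_1P_2$ has degree at most $k$. Also $\nu_j\succeq0$ and $\operatorname{tr}\nu_j\le T_{j\tau}\mu$. Polarization and flatness give

$$\langle P_1P_2,V_j\rangle=\langle P_1P_2,\nu_j\rangle\ge-\tfrac14\langle(P_1-P_2)^2,\nu_j\rangle\ge-\tfrac12\|P_1-P_2\|_2^2\ge-\tfrac12Re^{-2J}.$$

Hence $\langle G^2,V_j\rangle\ge-4Re^{-J}$. By (11), $\phi_{j+1}\le\phi_j/4+4Re^{-J}$. Iterating $J$ times proves (10).

We now pass to the cone. Normalize $\|u\|_\infty=1$. By duality, it suffices to bound $\langle y,\Pi_kT_t(\mu u)\rangle$ for $y:\Omega\to\mathcal K^\circ$ with $\|y\|_\infty\le1$. One of $u,y$ takes values in $\mathcal C^\circ$ and the other in $\overline{\mathcal C}$, where $\mathcal C=\pi(\mathcal L\cap\mathbb S^R_+)$. By continuity, we may replace $\overline{\mathcal C}$ by $\mathcal C$.

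Restrict to the range of an element of maximal rank in $\mathcal L\cap\mathbb S_+^R$. We may then assume that $\mathcal L$ contains a positive definite matrix, so that the dual of $\mathcal L\cap\mathbb S_+$ is $\mathcal L^\perp+\mathbb S_+$. As in [24], this gives positive semidefinite matrices of order at most $R$ with

$$-\langle y(\xi),u(\xi')\rangle=\operatorname{tr}\big(\alpha(\xi)\beta(\xi')\big)\in[0,1].$$

Next we rescale, as in [25]. Compress to the span of the ranges of the $\alpha(\xi)$, and let $\bar\alpha$ maximize the determinant over their convex hull. Optimality gives $\operatorname{tr}(\bar\alpha^{-1}\alpha(\xi))\le R$, while $\operatorname{tr}(\bar\alpha\beta(\xi'))\le1$. Multiply $\alpha$ on both sides by $\bar\alpha^{-1/2}$, and $\beta$ by $\bar\alpha^{1/2}$. Then $\alpha\preceq RI$ and $\operatorname{tr}\beta\le1$.

Since $\Pi_kT_t$ acts through a scalar kernel, (10) yields

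$$\langle y,\Pi_kT_t(\mu u)\rangle=-\langle\alpha,\Pi_kT_t(\mu\beta)\rangle\le7R^2e^{-J}.\qquad∎$$

## Appendix D

**Proof of Lemma 3.** Let $\mu$ be the density of $\xi$, and put $\zeta=N^{-14}$. Consider any function $w$ on $\Omega$ with $|w|\le1$ and $\operatorname{dist}(Bw,\mathcal K)\le\zeta$ everywhere. We show that

$$|E[\mu w]|\le4N^{-12}. \tag{12}$$

Let $u$ be the pointwise projection of $Bw$ onto $\mathcal K$, so that $|u|\le2N$. Put

$$\nu=\mu w,\qquad W=\Pi_DT_t\nu,\qquad Y=\Pi_kT_t(\mu u),\qquad Z=B_tW=T_t(B\,\Pi_D\nu).$$

By (3), $\|Y-\Pi_kT_t(B\nu)\|_2\le\sqrt2\,\zeta$. Since $k\ge D+L$,

$$\Pi_k(B\nu)-B\,\Pi_D\nu=\Pi_k\big(B(\nu-\Pi_D\nu)\big).$$

The left side has norm at most $6N$, again by (3). The right side contains only degrees greater than $D-L$. Applying $T_t$, we obtain

$$\|Y-Z\|_2\le\sqrt2\,\zeta+6Ne^{-t(D-L)}\le3\zeta.$$

Let $\Delta$ be the pointwise minimum of $\operatorname{dist}(Y,\mathcal K)$ and $\operatorname{dist}(Z,\mathcal K)$. Lemma 2 gives $\|\Delta\|_1\le14NR^2e^{-J}$. The function $Z$ has degree at most $D+L=O(\log N)$ and satisfies $\|Z\|_2\le3N$. So (2) gives $\|\Delta\|_4\le\|Z\|_4\le N^{C}$.

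Take $J=\lceil C'\log R\rceil$ with $C'$ large, which the assumption on $k$ permits. Then $\|\Delta\|_2^3\le\|\Delta\|_1\|\Delta\|_4^2\le\zeta^3$. Since $\operatorname{dist}(Z,\mathcal K)\le\Delta+|Y-Z|$, we get $\|\operatorname{dist}(Z,\mathcal K)\|_2\le4\zeta$. Hypothesis (5) now gives $\|W\|_2\le4N^{-12}$. This proves (12), because $EW=E[\mu w]$.

At every $\xi$ where the conclusion of the lemma fails, choose a unit witness $w(\xi)$. Divide these points into at most $2N$ classes, according to the index and sign of a coordinate of $w(\xi)$ of largest modulus. That modulus is at least $N^{-1/2}$. Applying (12) with $w$ set to zero outside one class shows that the class has probability at most $4N^{-11.5}$. The total is at most $8N^{-10.5}\le N^{-10}$. ∎

## Appendix E

**Proof of Lemma 4.** Fix $s$, and consider one component $X=X_{l,s}$ from (P1). Let $I$ be its window of $s$ digits, let $E_I$ denote averaging over them, and put $\hat X=T_{-t}X$.

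On one digit, $T_{-t}=\mathrm{Id}+(e^t-1)(\mathrm{Id}-E)$. Hence $\|\hat X-X\|_\infty\le(e^{2ts}-1)\|X\|_\infty$. Summing over $s$ gives the bound $Ct$. The other assertions about the entries hold because $T_{-t}$ commutes with averaging over any digit.

Define the operator $Of=T_t(X\,T_{-t}f)-\hat Xf$. The noise on digits outside $I$ cancels, so $O$ acts only on the digits in $I$. Its norm on $L^2$ is at most

$$\gamma_s=54\,(e^{2ts}-1)\,2^{-s}.$$

Self-adjointness of $T_{-t}$ on these digits gives $E_IO=0$.

Write $O_{ij}$ and $E_{ij}$ for the operators attached to entry $(i,j)$ of $B$. We must bound

$$\sum_i\Big\|\sum_jO_{ij}W_j\Big\|_2^2=\sum_i\sum_{j,j'}\langle O_{ij}W_j,O_{ij'}W_{j'}\rangle.$$

Each window overlaps at most $2s$ windows. The pairs with overlapping windows therefore contribute at most $2sm\gamma_s^2\|W\|_2^2$.

If the windows are disjoint, $E_{ij'}$ commutes with $O_{ij}$. Using $E_{ij}O_{ij}=0$, we get

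$$\langle O_{ij}W_j,O_{ij'}W_{j'}\rangle=\big\langle O_{ij}(1-E_{ij'})W_j,\;O_{ij'}(1-E_{ij})W_{j'}\big\rangle.$$

These pairs contribute at most

$$\gamma_s^2\sum_j\sum_{i,j'}\|(1-E_{ij'})W_j\|_2^2\le sD\gamma_s^2\|W\|_2^2,$$

because a character of degree at most $D$ touches at most $sD$ windows. Take square roots and sum over $s$. For $t\le1/4$ we have $\sum_s\sqrt s\,\gamma_s\le Ct$, and the lemma follows. ∎
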